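# Minimax Plug-in Inference for Sparse Contrasts in High-dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Projection-based inference for a contrast $a^\top\beta$ computes a new direction for each $a$. We ask how many nonzero entries $a$ can have before this becomes unavoidable. For an $s$-sparse $\beta$ and a Gaussian design with unknown covariance, we find the smallest error with which one estimated vector can serve every unit contrast with $k$ nonzero entries. If $n^{2+\delta}\le p\le n^{1/\delta}$ and $2\le s\le n^{1-\delta}$, this error is of order
$$\frac1{\sqrt n}+\min\left\{\frac{\sqrt{s(k+s)}\,\log p}{n},\ \sqrt{\frac{s}{n\log s}}\right\}$$
for every $k$. For unrestricted contrasts, $p\ge n^{1+\delta}$ suffices if $s\le p^{1/2-\delta}$. When $s\to\infty$, one vector therefore matches the rate of contrast-specific projections exactly when $k\lesssim s+n/(s\log^2p)$. The first branch of the minimum is attained by choosing all projection directions jointly. The second is attained by adding a trigonometric polynomial to each debiased coefficient. The lower bounds hold in probability and apply to all estimators.

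*Key words and phrases:* Confidence interval, debiased Lasso, linear contrast, minimax rate, plug-in property.

## 1. Introduction

The debiased Lasso of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) corrects each coefficient along its own projection direction. Yi and Zhang (2022) choose this direction by a quadratic program that balances squared bias against variance. For a sparse linear combination of coefficients, they solve a further program that depends on the combination. They do not combine the coefficient estimates already obtained.

When is the further program necessary? The answer matters whenever a fitted vector is released before its users choose their contrasts. The usual bias bound for a sum of debiased coefficients is proportional to $\|a\|_1$, and Janková and van de Geer (2018) accordingly assume $\|a\|_1=O(1)$. Cai, Cai and Guo (2021) find in simulations that contrast-specific directions give better coverage. Neither observation rules out a better vector.

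The minimax theory of Cai and Guo (2017), Cai, Cai and Guo (2021) and Xie and Huang (2026) lets the procedure depend on $a$. In two other settings this freedom is unnecessary. With known design covariance, one vector is root-$n$ accurate for each contrast (Javanmard and Montanari (2018); Bellec and Zhang (2022)). With dense $\beta$ and $p$ proportional to $n$, the rate-optimal estimator of Lu (2026) is linear in $a$. Our question is a version of the plug-in property of Bickel and Ritov (2003), although we do not require the vector to be accurate in a global norm.

We determine the minimax plug-in error as a function of the size $k$ of the contrast. The $\ell_1$ bound keeps the bias at the root-$n$ level for $k\lesssim n/(s\log p)^2$, and we show that the true threshold is $s$ times larger. For large $k$, the best error is smaller than the Lasso bound $\sqrt{s\log p/n}$ by the factor $\sqrt{\log p\,\log s}$, and no further gain is possible.

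Several ingredients have precedents. Matrix-valued projections under spectral constraints appear in Mitra and Zhang (2016). Unbiased estimation of trigonometric polynomials, and priors obtained by duality from polynomial approximation, come from Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Polynomials in an unknown covariance are used by Kong and Valiant (2018) and Lu (2026). Xie and Huang (2026) connect contrasts with sparse canonical correlation, a structure that also appears in one of our priors.

Section 2 states the main result. Section 3 constructs the estimators, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material below.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The vector $[x]_\rho$ is obtained from $x$ by setting to zero every entry with $|x_j|>\rho$. Positive constants $c,C$ may change from line to line.

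## 2. Plug-in estimation of contrasts

### 2.1 Motivation

Let $Y=\mathbf X\beta+\epsilon$, where $\mathbf X\in\mathbb R^{n\times p}$ has i.i.d. $N(0,\Sigma)$ rows and $\epsilon\sim N(0,\sigma^2I)$ is independent of $\mathbf X$. For a fixed $M>1$, define
$$\mathcal P(s)=\{\theta=(\beta,\Sigma,\sigma):\ \|\beta\|_0\le s,\ M^{-1}I\preceq\Sigma\preceq MI,\ 0<\sigma\le1\}.$$
Let $\hat\beta$ be the Lasso with penalty a large multiple of $\sqrt{\log p/n}$, and let $\hat\sigma^2=\min(1,\|Y-\mathbf X\hat\beta\|^2/n)$. If $s\log p=o(n)$, the standard estimation and prediction bounds give
$$\|\hat\beta-\beta\|+s^{-1/2}\|\hat\beta-\beta\|_1+|\hat\sigma^2-\sigma^2|\le C\sqrt{s\log p/n}\tag{2.1}$$
with probability tending to one, uniformly over $\mathcal P(s)$ (Bickel, Ritov and Tsybakov (2009); Raskutti, Wainwright and Yu (2010)).

For a given unit vector $a$, a quadratic program finds $v_a$ with $\|v_a\|^2\le Cn$ and $\|\mathbf X^\top v_a/n-a\|_\infty\le C\sqrt{\log p/n}$, since $\mathbf X\Sigma^{-1}a$ is feasible with high probability. The estimator $a^\top\hat\beta+v_a^\top(Y-\mathbf X\hat\beta)/n$ then has error
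$$O_p\left(n^{-1/2}+s\log p/n\right),\tag{2.2}$$
however many nonzero entries $a$ has. The map $a\mapsto v_a$ is nonlinear, so these estimates need not be the contrasts of any single vector.

### 2.2 The minimax rate

Fix $\alpha=0.05$. For $1\le k\le p$, let $r(s,k)$ be the infimum of those $r$ for which some estimator $\check\beta=\check\beta(\mathbf X,Y)\in\mathbb R^p$ satisfies
$$\sup_{\theta\in\mathcal P(s)}\ \sup_{\|a\|_0\le k}\ \mathbb P_\theta\left(|a^\top(\check\beta-\beta)|>r\|a\|\right)\le\alpha.\tag{2.3}$$
Thus each interval $a^\top\check\beta\pm r\|a\|$ must have 95% coverage. Simultaneous coverage is not required. Fix $\delta\in(0,1/2)$.

**Assumption 1.** $n^{1+\delta}\le p\le n^{1/\delta}$ and $2\le s\le n^{1-\delta}$.

**Assumption 2.** $s\le p^{1/2-\delta}$, and either $k=p$ or $\min(k,n)\le p^{1/2-\delta}$.

If $n\le p^{1/2-\delta}$, then Assumption 1 implies Assumption 2 for every $k$.

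**Theorem 1.** *Under Assumptions 1 and 2, for all large $n$,*
$$r(s,k)\asymp\frac1{\sqrt n}+\min\left\{\frac{\sqrt{s(k+s)}\,\log p}{n},\ \sqrt{\frac{s}{n\log s}}\right\},$$
*with constants depending only on $M$ and $\delta$. The upper bound needs only Assumption 1.*

The case $k=1$ is the rate of Cai and Guo (2017). Comparing the general rate with (2.2) answers our question.

**Corollary 1.** *Under Assumptions 1 and 2, with $s\to\infty$, one vector attains the rate (2.2) in the sense of (2.3) if and only if*
$$k=O\left(s+\frac{n}{s\log^2p}\right).$$
*In particular, if $s\log p=O(\sqrt n)$, root-$n$ plug-in intervals exist if and only if $ks\log^2p=O(n)$.*

## 3. Methodology

### 3.1 Joint projection estimator

For an integer $m$ with $s\le m\le n/\log p$, let $(\tilde{\mathbf V},\tilde u,\tilde w)$ be a measurable solution of
$$\begin{aligned}&\min_{\mathbf V\in\mathbb R^{n\times p},\,u,\,w}\ \frac{n}{m\log p}u^2+w\\&\text{subject to }\ \|(n^{-1}\mathbf V^\top\mathbf X-I)_{J,J'}\|\le u,\quad n^{-1}\|\mathbf V_J\|^2\le w\quad\text{for all }|J|,|J'|\le m.\end{aligned}\tag{3.1}$$
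This applies the bias–variance balance of Yi and Zhang (2022) to all blocks of $m$ directions at once. The joint projection estimator is
$$\tilde\beta=\hat\beta+\tilde{\mathbf V}^\top(Y-\mathbf X\hat\beta)/n,$$
and it satisfies
$$\sqrt n(\tilde\beta-\beta)=n^{-1/2}\tilde{\mathbf V}^\top\epsilon+\Delta,\qquad\Delta=\sqrt n\,(I-n^{-1}\tilde{\mathbf V}^\top\mathbf X)(\hat\beta-\beta).\tag{3.2}$$

**Theorem 2.** *Suppose Assumption 1 holds and $m=\max(k,s)\le n/\log p$. With probability tending to one uniformly over $\mathcal P(s)$, every $k$-sparse unit vector $a$ satisfies*
$$\|\tilde{\mathbf V}a\|^2\le Cn,\qquad|a^\top\Delta|\le C\sqrt{sm/n}\,\log p.$$
*If also $sm\log^2p=o(n)$ and $\sigma$ is bounded away from zero, then for any deterministic sequence of such $a$,*
$$\frac{n\,a^\top(\tilde\beta-\beta)}{\hat\sigma\|\tilde{\mathbf V}a\|}\to^dN(0,1).$$

### 3.2 Modified joint projection estimator

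For large $k$, many small entries of $\Delta$ add up. We suppress them with a transformation whose mean is very flat at zero and uniformly close to the identity. Fix an integer $N\ge8/\delta^2$ and define
$$g(x,v)=x-\sum_{l=1}^Nc_l\,e^{l^2v/2}\sin(lx),\qquad c_l=\frac{2(-1)^{l+1}}{l}\binom{2N}{N-l}\Big/\binom{2N}{N}.$$
These coefficients make $\partial_xg(x,0)$ a multiple of $\sin^{2N}(x/2)$.

Split the sample in half, and write $n$ for the size of each half. This affects only constants and the value of $\delta$. Compute $(\hat\beta,\hat\sigma)$ from the first half. Compute $\tilde{\mathbf V}$ and $\tilde\beta$ from the second, with $m=\max(s,\lceil n^{\delta/2}\rceil)$. Put $R=\tilde{\mathbf V}^\top\tilde{\mathbf V}/n$ and
$$\bar\beta_j=\frac{g\left(T\sqrt n\,\tilde\beta_j,\ T^2\hat\sigma^2R_{jj}\right)}{T\sqrt n},\qquad T^2=\frac{\log s}{2N^2\tilde w}.\tag{3.3}$$

**Theorem 3.** *Let $\mathcal G$ be generated by the first half of the sample and the design of the second half. Under Assumption 1, with probability tending to one uniformly over $\mathcal P(s)$,*
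$$E\left[\{a^\top(\bar\beta-\beta)\}^2\mid\mathcal G\right]\le\frac{Cs}{n\log s}\|a\|^2\qquad\text{for all }a\in\mathbb R^p.$$

**Remark 1.** If $s\le n^{1/2-\delta}$, Theorem 3 remains true with (3.1) replaced by a semidefinite feasibility problem of polynomial size. Set $\tilde w=2M$. Choose $\mathbf V$ and a symmetric $E$ such that $\mathbf V^\top\mathbf V/n\preceq MI+E$, with all entries of $E$ and of $\mathbf V^\top\mathbf X/n-I$ at most $C\sqrt{\log p/n}$ in absolute value.

## 4. Lower bounds

Throughout this section, Assumption 1 holds and $s\le p^{1/2-\delta}$. We consider a sequence of estimators for which
$$\text{(2.3) holds with }r=K/\sqrt n,\qquad s\to\infty,\qquad s\le k,\qquad1\le K=o\big(\sqrt{s/\log s}\big).\tag{4.1}$$

### 4.1 The average slope of an accurate estimator

Write $\check b=\sqrt n\check\beta$, $\bar Y=Y/\|Y\|$ and $z=\mathbf X^\top\bar Y$. Let $\mathbb P_\Omega$ be the law of the data under $\theta=(0,\Omega,1)$, so that $z\sim N(0,\Omega)$. Define
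$$G_{\mu,\omega}(x)=\mu^{-1}\sinh(\mu x)e^{-\omega\mu^2/2},\qquad G_{0,\omega}(x)=x.$$

**Proposition 1.** *Assume (4.1). Let $\Omega$ have eigenvalues in $[M^{-1/2},M^{1/2}]$, and let $0\le\mu\le(\log p)^{-1/2}$. Let $A$ be symmetric with $\|A\|\le1$, and diagonal unless $k=p$. Let $y$ be a statistic with $[y]_{2K\sqrt s}=[A\check b]_{2K\sqrt s}$. For all fixed $\eta,C_1>0$,*
$$\mathbb P_\Omega\left(\Big|\frac1p\sum_jy_jG_{\mu,\Omega_{jj}}(z_j)-\frac{\operatorname{tr}A}{p}\Big|>\eta,\ \ \|y\|\le C_1K\sqrt p\right)\le6\alpha+o(1),$$
*uniformly in $\Omega$, $A$ and $\mu$.*

For $A=\Omega=I$ and $\mu=0$, the conclusion is that $z^\top\check b/p$ is close to one. An estimator that improves on the rate of Theorem 3 must therefore respond to small marginal correlations with average slope one. The next two results show what this costs.

### 4.2 Sparse contrasts

**Theorem 4.** *If $k\le\min(p^{1/2-\delta},n/\log^2p)$, no sequence of estimators satisfies (4.1) with $K=o(\sqrt{sk/n}\,\log p)$.*

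The proof correlates about $k$ inactive variables with a combination of about $s$ weak active variables. The correlation is too small to detect, but it shifts each of these inactive statistics $z_j$ by an amount of order $\sqrt{s/n}\log p$. Proposition 1 forces the estimator to reproduce the shifts. The covariance matrices involved converge to $I$ in operator norm.

### 4.3 Arbitrary contrasts

**Theorem 5.** *If $k=p$, no sequence of estimators satisfies (4.1).*

This covers $p$ well below $n^2$. The proof places a Wishart prior on $\Omega^{-1}$ and takes $A$ to be a polynomial in $\Omega$. The polynomial is chosen so that $\operatorname{tr}A/p$ stays away from zero, while $Az$ is nearly orthogonal to any vector computed from the data.

## 5. Concluding remarks

A contrast needs its own projection direction, in the worst case, once its support is of larger order than $s+n/(s\log^2p)$. Beyond that size, the plug-in error grows like $\sqrt k$ until it reaches $\sqrt{s/(n\log s)}$.

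Our estimators use a known sparsity bound and are designed to establish rates; we have not studied them numerically. Program (3.1) has exponentially many constraints, and we do not know whether the first branch of the rate is attainable in polynomial time. When $p\lesssim n^2$, the rate for $\sqrt p\lesssim k<p$ also remains open.

# Supplementary Material

Section S1.1 collects the probabilistic tools. Sections S1.2 and S1.3 prove the upper and lower bounds, and Section S1.4 combines them.

## S1 Technical Details

### S1.1 Concentration inequalities

We use Bernstein's inequality, net arguments and the usual bounds on Gaussian singular values as in Vershynin (2010). We also use the following facts.

**(F1)** If $Z$ is a standard Gaussian matrix with at most $n$ rows, then $E\|ZB\|\le\|B\|_F+\sqrt n\|B\|$. If $Z$ is standard Gaussian of size $d\times p$ with $d\ge p+4$, its pseudoinverse satisfies $\mathbb P\{\|Z^\dagger\|\ge e\sqrt d\,x/(d-p+1)\}\le x^{-(d-p)}$ for $x\ge1$ (Halko, Martinsson and Tropp (2011), Section 10).

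**(F2)** Under a density $e^{-U}$ with $\nabla^2U\succ0$ on an open convex set, $\operatorname{Var}f\le E\sup_H(\partial_Hf)^2/\partial_H^2U$ (Brascamp and Lieb (1976)). This includes the Gaussian Poincaré inequality.

**(F3)** The orthonormal Hermite polynomials satisfy $e^{tx-t^2/2}=\sum_it^iH_i(x)/\sqrt{i!}$. For jointly normal standard variables with correlation $\rho$, we have $EH_i(Z)H_l(Z')=\rho^i1\{i=l\}$. If $\Gamma$ is a correlation matrix, Schur's inequality gives $\|\Gamma\circ B\|\le\|B\|$.

The next lemma turns a coverage statement into bounds on conditional moments.

**Lemma 1.** *Let $\phi\in\{-1,0,1\}^p$ and $x,y\in\mathbb R^p$ be random. Suppose $y$ is $\mathcal F$-measurable and the $\phi_j$ are independent given $\mathcal F$. Let $0<\rho\le\rho'$ and $c_*$ be deterministic, and assume that*

1. *$\mathbb P\{|(\varsigma\circ\phi)^\top(y-x)|>\rho\}\le\alpha+o(1)$, uniformly over fixed sign vectors $\varsigma$;*
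2. *$\|\phi\circ x\|_\infty\le\rho$ and $|\phi^\top x-c_*|\le\rho'$ with probability tending to one.*

*Then $S=\phi^\top[y]_{2\rho}$ satisfies $|E(S\mid\mathcal F)-c_*|+\operatorname{Var}(S\mid\mathcal F)^{1/2}\le C\rho'$ with probability at least $1-6\alpha-o(1)$.*

*Proof of Lemma 1.* For uniformly random signs and any vector $v$, we have $|\varsigma^\top v|\ge\|v\|_\infty$ with probability at least $1/2$. Averaging the first condition over $\varsigma$ therefore gives
$$\mathbb P\{\|\phi\circ(y-x)\|_\infty>\rho\}\le2\alpha+o(1).$$
Hence $S=\phi^\top y$ and $|S-c_*|\le2\rho'$ with probability at least $1-3\alpha-o(1)$. By Markov's inequality, $\mathbb P(|S-c_*|\le2\rho'\mid\mathcal F)\ge1/2$ with probability at least $1-6\alpha-o(1)$.

Given $\mathcal F$, $S$ is a sum of independent terms bounded by $2\rho$. The Berry–Esseen theorem bounds the same conditional probability by $C\rho'/\operatorname{Var}(S\mid\mathcal F)^{1/2}$. This gives the variance bound, and Chebyshev's inequality then gives the bound on the mean. $\square$

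### S1.2 Technical details in Section 3

**Lemma 2.** *Under Assumption 1, with probability tending to one uniformly over $\mathcal P(s)$, we have $\tilde u\le C\sqrt{m\log p/n}$, $\tilde w\le C$, and*
$$\max_{|J|\le m}\|\mathbf X_J\|^2\le Cn,\qquad\max_{|J|\le m}\|\Delta_J\|\le C\sqrt{sm/n}\,\log p.$$

*Proof of Lemma 2.* Let $\hat\Sigma=\mathbf X^\top\mathbf X/n$. Consider the matrices $\hat\Sigma-\Sigma$, $\Sigma^{-1}\hat\Sigma-I$ and $\Sigma^{-1}\hat\Sigma\Sigma^{-1}-\Sigma^{-1}$. A bilinear form of any of them in two fixed unit vectors is an average of centered variables with bounded sub-exponential norm. Apply Bernstein's inequality to the at most $(9p)^{2m}$ pairs from $1/4$-nets of the $m$-sparse unit vectors. Since $m\log p\le n$, all $m\times m$ submatrices have norm at most $C\sqrt{m\log p/n}$ with probability tending to one.

Thus $\mathbf V=\mathbf X\Sigma^{-1}$ gives a bounded objective in (3.1), and the first three claims follow. For the last, sort the entries of $h=\hat\beta-\beta$ by size and cut $h$ into blocks $h^{(i)}$ of $s$ entries. Then $\sum_i\|h^{(i)}\|\le\|h\|+\|h\|_1/\sqrt s$ and $\|\Delta_J\|\le\sqrt n\,\tilde u\sum_i\|h^{(i)}\|$. Now use (2.1). $\square$

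*Proof of Theorem 2.* The two bounds are contained in Lemma 2. If $m\log p=o(n)$, every $m$-sparse unit vector satisfies
$$1-o(1)\le a^\top\tilde{\mathbf V}^\top\mathbf Xa/n\le C\|\tilde{\mathbf V}a\|/\sqrt n.\tag{S1.1}$$
Given $\mathbf X$, the variable $a^\top\tilde{\mathbf V}^\top\epsilon/(\sigma\|\tilde{\mathbf V}a\|)$ is standard normal. The limit follows from (2.1), (3.2) and Slutsky's theorem. $\square$

*Proof of Theorem 3.* Condition on $\mathcal G$, on the event where (2.1) and Lemma 2 hold. By (S1.1), $c\le R_{jj}\le\tilde w\le C$, so $T\asymp\sqrt{\log s}$. Let $B$ consist of the support of $\beta$ and the indices of the $m$ largest $|\Delta_j|$. For large $n$, Lemma 2 gives
$$|B|\le2m,\qquad\|\Delta_{B^c}\|_\infty\le n^{-\delta/3},\qquad\|\Delta_B\|^2\le2mn^{-2\delta/3}\le Cs/\log s.\tag{S1.2}$$
Write $\sqrt n\tilde\beta=x+\xi$, where $x=\sqrt n\beta+\Delta$ and $\xi\sim N(0,\sigma^2R)$. Put $v_j=T^2(\hat\sigma^2-\sigma^2)R_{jj}$. Then $|v_j|\le n^{-\delta/4}$ for all $j$, and $|Tx_j|\le n^{-\delta/4}$ for $j\notin B$.

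We have $g(x,0)=O(x^{2N+1})$ near zero and $\partial_vg=-\frac12\partial_x^2g$. Hence $\partial_x^i\partial_v^lg(0,0)=0$ whenever $i+2l\le2N$. By Taylor's theorem,
$$|\partial_x^ig(Tx_j,v_j)|\le Cn^{-\delta N/8}\le C/p\qquad(j\notin B,\ 0\le i\le N).\tag{S1.3}$$

*Bias.* Let $\bar b=\sqrt n\bar\beta$. The Gaussian characteristic function gives $E\bar b_j=g(Tx_j,v_j)/T$. For $|v|\le1$ we have $|g(x,v)-x|\le C\min(1,|x|)$. The absolute bias of $\bar b_j$ is therefore at most $|\Delta_j|+C/T$ on the support of $\beta$, at most $C|\Delta_j|$ elsewhere in $B$, and at most $C/p$ outside $B$. By (S1.2),
$$\|E\bar b-\sqrt n\beta\|^2\le Cs/\log s.$$

*Variance.* The choice of $T$ bounds every exponential in (3.3) by $s^{1/4}$, so $\operatorname{Var}\bar b_j\le C\sqrt s$. Let $\sigma_j^2=\sigma^2R_{jj}$ and expand $\bar b_j=\sum_i\gamma_{ij}H_i(\xi_j/\sigma_j)$. Gaussian integration by parts gives
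$$\gamma_{ij}=\sigma_j^iT^{i-1}\partial_x^ig(Tx_j,v_j)/\sqrt{i!}.$$
Let $\Gamma$ be the correlation matrix of $\xi$ and $\gamma_i=(\gamma_{ij})_j$. By (F3),
$$\operatorname{Var}(a^\top\bar b)=\sum_{i\ge1}(a\circ\gamma_i)^\top\Gamma^{\circ i}(a\circ\gamma_i).$$
If $a$ is supported on $B$, this is at most $C\sqrt s\|a\|^2$, since $\|\Gamma_{B,B}^{\circ i}\|\le\|\Gamma_{B,B}\|\le C$.

Suppose $a$ is supported on $B^c$. By (S1.3) and $\|\Gamma^{\circ i}\|\le p$, the terms with $i<N$ total at most $CT^{2N}\|a\|^2/p$. By (3.1), any $m$ entries in a row of $\Gamma$ have sum of squares at most $C$. Hence, for $i\ge N$,
$$\|\Gamma^{\circ i}\|\le\|\Gamma^{\circ N}\|\le\max_j\sum_l|\Gamma_{jl}|^N\le C+p(C/m)^{N/2}=O(1).$$
Splitting a general $a$ into these two parts gives $\operatorname{Var}(a^\top\bar b)\le C\sqrt s\|a\|^2$. The result follows because $\sqrt s\le Cs/\log s$. $\square$

*Proof of Remark 1.* By Bernstein's inequality, $\mathbf V=\mathbf X\Sigma^{-1}$ and $E=\mathbf V^\top\mathbf V/n-\Sigma^{-1}$ are feasible with probability tending to one. Since $m\sqrt{\log p/n}\to0$, any feasible $\mathbf V$ has $\|\mathbf V_J\|^2\le2Mn$ for $|J|\le m$. As in (S1.1), $R_{jj}\ge c$. Also $\|\Delta\|_\infty\le Cs\log p/\sqrt n$, so (S1.2) holds. The preceding proof uses no other properties of $\mathbf V$. $\square$

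### S1.3 Technical details in Section 4

Let $\mathcal D=(\mathbf X,Y)$. Below, $c_0$ is a small constant chosen in terms of $M$ and $\delta$. Constants appearing in exponents do not depend on $c_0$.

**Lemma 3.** *Let $\Omega$ be as in Proposition 1. Let $\tilde{\mathbf X}$ have i.i.d. $N(0,\Omega)$ rows, independent of $Y\sim N(0,I)$. Suppose $\|t\|_0\le s$ and $\|t\|^2\le s\log p$. For large $n$, the pair $(\tilde{\mathbf X}+n^{-1/2}Yt^\top\Omega,\,Y)$ has law $\mathbb P_\theta$ for some $\theta\in\mathcal P(s)$ with*
$$\sqrt n\beta=t/(1+t^\top\Omega t/n).$$
*Replacing $n^{-1/2}Y$ by $\bar Y$ in the design changes this law by $o(1)$ in total variation, uniformly in $t$ and $\Omega$.*

*Proof of Lemma 3.* The rows are i.i.d. Gaussian with design covariance $\Sigma=\Omega+\Omega tt^\top\Omega/n$. Direct calculation gives the stated $\beta$ and $\sigma^2=(1+t^\top\Omega t/n)^{-1}$. Given $Y$, the two designs are Gaussian with equal covariance. The Mahalanobis distance between their means is $|\|Y\|/\sqrt n-1|(t^\top\Omega t)^{1/2}$, which has expectation $O(\sqrt{s\log p/n})$. $\square$

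**Lemma 4.** *Let $1\le\tau^2\le\log s$ and $0\le\mu\le1/2$. Put $D=\lceil e^2M\log s\rceil$ and $T_0=2D/\tau$. There are a symmetric probability measure $\nu$ on $[-\tau,\tau]$ and an odd function $\varphi$ with values in $\{-1,0,1\}$ such that $T_0\int t\varphi(t)\,\nu(dt)=1$ and*
$$F_\omega(x)=T_0\int\varphi(t)e^{tx-\omega t^2/2}\,\nu(dt)$$
*satisfies $E\{F_\omega(Z)-G_{\mu,\omega}(Z)\}^2\le Cs^{-2}$ whenever $Z\sim N(0,\omega)$ and $0<\omega\le M$.*

*Proof of Lemma 4.* On polynomials of degree at most $D$, consider the functional $h\mapsto\{h(\mu)-h(-\mu)\}/(2\mu)$, read as $h'(0)$ if $\mu=0$. Bernstein's polynomial inequality states that
$$|h'(x)|\le D(\tau^2-x^2)^{-1/2}\max_{[-\tau,\tau]}|h|.$$
The functional therefore has norm at most $T_0$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\Lambda$ on $[-\tau,\tau]$ of total variation at most $T_0$. We may replace $\Lambda$ by its odd part. Let $\nu$ be $|\Lambda|/T_0$ with any remaining mass placed at zero, and let $\varphi=d\Lambda/d|\Lambda|$ with $\varphi(0)=0$.

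Taking $h(t)=t$ gives the first claim. By (F3), the Hermite coefficients of $F_\omega$ and $G_{\mu,\omega}$ agree up to degree $D$. Their squared distance is at most
$$4T_0^2\sum_{i>D}\frac{(M\tau^2)^i}{i!}\le4T_0^2\sum_{i>D}e^{-i}\le Cs^{-2}.\qquad\square$$

*Proof of Proposition 1.* It suffices to treat an arbitrary sequence $(\Omega,A,\mu)$. Apply Lemma 4 with $\tau^2=c_0\log s$, so that $T_0\asymp\sqrt{\log s}$. Let $q=s/(2p)$, and draw the $t_j$ independently from $(1-q)\delta_0+q\nu$. With probability tending to one,
$$\|t\|_0\le s,\qquad\|\Omega t\|_\infty+\|At\|_\infty\le C\tau.\tag{S1.4}$$
To see the second bound, write $(\Omega t)_j^2\le M\tau^2+|\sum_{l\ne l'}\Omega_{jl}\Omega_{jl'}t_lt_{l'}|$. The second moments of the last terms sum over $j$ to at most $Cpq^2\tau^4=o(1)$. The same argument applies to $A$.

*Step 1: a product posterior.* Let $P$ be the joint law of $(t,\mathcal D)$ when $\mathbf X=\tilde{\mathbf X}+\bar Yt^\top\Omega$. Its density with respect to the product of the prior and $\mathbb P_\Omega$ is $\exp(t^\top z-t^\top\Omega t/2)$. Put
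$$\omega_j=\Omega_{jj},\qquad L_j=\int e^{xz_j-\omega_jx^2/2}\,\nu(dx),$$
and let $Q$ have density $\prod_je^{t_jz_j-\omega_jt_j^2/2}/(1-q+qL_j)$. Under $Q$, the data have law $\mathbb P_\Omega$ and the $t_j$ are independent given $\mathcal D$. Moreover,
$$\log\frac{dP}{dQ}\le-\frac12\sum_{j\ne l}\Omega_{jl}t_jt_l+q\sum_j(L_j-1).$$

Under $P$, the first term has second moment at most $Cs^2\tau^4/p=o(1)$. Given $t$ satisfying (S1.4), we have $z\sim N(\Omega t,\Omega)$. By symmetry of $\nu$,
$$0\le E(L_j\mid t)-1\le\tau^2(\Omega t)_j^2e^{C\tau^2}.$$
The conditional mean of the second term is thus at most $Ce^{C\tau^2}s^2/p$. By the Poincaré inequality, so is its conditional variance. This bound tends to zero for small $c_0$, because $s^2/p\le p^{-2\delta}$. Hence $dP/dQ\le1+o_p(1)$ under $P$, which implies that the total variation distance between $P$ and $Q$ tends to zero.

*Step 2: the posterior mean.* Put $\phi_j=\varphi(t_j)$ and $b=t/(1+t^\top\Omega t/n)$. We apply Lemma 1 under $Q$ to the vectors $Ab$ and $A\check b$, with $\mathcal F=\sigma(\mathcal D)$ and $\rho=K\sqrt s$.

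On (S1.4), the contrast $A(\varsigma\circ\phi)$ is allowed in (2.3) and has norm at most $\sqrt s$. The first condition of Lemma 1 therefore follows from Lemma 3 and Step 1. Next, $\phi^\top At$ has mean $c_*=q\operatorname{tr}A/T_0$ and variance at most $Cs\tau^2$. Hence $\phi^\top Ab=c_*+o_p(s/T_0)$. By (4.1) we also have $\rho=o(s/T_0)$. Together with (S1.4), this gives the second condition for some $\rho'=o(s/T_0)$.

Write $\tilde F_j=F_{\omega_j}(z_j)/(1-q+qL_j)$, so that $E_Q(\phi_j\mid\mathcal D)=q\tilde F_j/T_0$. With $\mathbb P_\Omega$-probability at least $1-6\alpha-o(1)$, Lemma 1 gives
$$p^{-1}\tilde F^\top[y]_{2\rho}=p^{-1}\operatorname{tr}A+o(1).\tag{S1.5}$$

*Step 3: removing the approximations.* Put $G_j=G_{\mu,\omega_j}(z_j)$. Since
$$|\tilde F_j-G_j|\le2|F_{\omega_j}(z_j)-G_j|+2q|G_j||L_j-1|$$
and $q\le1/s$, we have $E(\tilde F_j-G_j)^2\le Cs^{-2}+Cq^2e^{C\tau^2}\le C/s$. On the event $\|y\|\le C_1K\sqrt p$, replacing $\tilde F$ by $G$ in (S1.5) therefore costs $O_p(K/\sqrt s)=o_p(1)$.

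On the same event, $J=\{j:|y_j|>2\rho\}$ has size at most $Cp/s$. With probability tending to one, $\mu\|z\|_\infty\le C$, and then $|G_j|\le C|z_j|$ for all $j$. For a large constant $C_2$,
$$\frac1p\sum_{j\in J}z_j^2\le\frac{C_2|J|\log s}{p}+\frac1p\sum_jz_j^21\{z_j^2>C_2\log s\}=O_p\left(\frac{\log s}{s}\right).$$
By the Cauchy–Schwarz inequality, removing the truncation costs $O_p(K\sqrt{\log s/s})=o_p(1)$. $\square$

*Proof of Theorem 4.* Suppose such estimators exist. Split the coordinates into $I_1=\{1,\dots,\lfloor p/2\rfloor\}$ and its complement $I_2$. Let $A$ be the coordinate projection onto $I_2$, and put
$$y=A[\check b]_{2K\sqrt k},\qquad\lambda^2=c_0\log p,\qquad\mu=\tfrac12\lambda^2\sqrt{s/n}.$$
For large $n$ we have $\mu\le n^{-\delta/4}$, and by hypothesis $K/\sqrt k=o(\mu)$.

*Step 1: behavior under the null.* Apply Lemma 1 under $\mathbb P_I$ to the vectors $0$ and $\check b$, with $\rho=\rho'=K\sqrt k$ and $c_*=0$. Take the $\phi_j$ i.i.d., symmetric, independent of the data, and nonzero with probability $k/(2p)$. The variance bound gives $\|y\|\le CK\sqrt p$ with probability at least $1-6\alpha-o(1)$. Combining this with Proposition 1, we obtain
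$$\|y\|\le CK\sqrt p,\qquad p^{-1}\sum_jy_jG_{\mu,1}(z_j)\ge1/4\tag{S1.6}$$
with $\mathbb P_I$-probability at least $1-12\alpha-o(1)$.

*Step 2: an undetectable alternative.* Draw $t\in\{-1,0,1\}^{I_1}$ and $\phi\in\{-1,0,1\}^{I_2}$ with independent symmetric entries. These are nonzero with probabilities $q_1=s/(2|I_1|)$ and $q_2=k/(2|I_2|)$, respectively. With $\tilde{\mathbf X}$ and $Y$ independent and standard Gaussian, set
$$\mathbf X_{I_1}=\tilde{\mathbf X}_{I_1}+\lambda\bar Yt^\top,\qquad f=\frac{\mathbf X_{I_1}t}{\sqrt{sn}},\qquad\mathbf X_{I_2}=\tilde{\mathbf X}_{I_2}+\lambda f\phi^\top.$$
Call the joint law $P$. With probability tending to one, $\|t\|_0\le s$ and $\|\phi\|_0\le k$, and then $\|\lambda\phi t^\top/\sqrt{sn}\|\le\lambda\sqrt{k/n}=o(1)$. Given $(t,\phi)$, the block $\mathbf X_{I_2}$ is conditionally independent of $Y$ given $\mathbf X_{I_1}$. By Lemma 3, the law of the data given $(t,\phi)$ is therefore within $o(1)$ of some $\mathbb P_\theta$ with $\theta\in\mathcal P(s)$ and $\beta_{I_2}=0$.

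Given $(t,\mathcal D)$, the $\phi_j$ are independent with means $q_2\psi_j$, where
$$\psi_j=\frac{\psi_j^0}{1-q_2+q_2\cosh(\lambda X_j^\top f)e^{-\lambda^2\|f\|^2/2}},\qquad\psi_j^0=\sinh(\lambda X_j^\top f)e^{-\lambda^2\|f\|^2/2}.$$
We extend vectors indexed by $I_2$ by zero. Lemma 1, with $c_*=0$ and $\rho=\rho'=K\sqrt k$, shows that
$$|p^{-1}y^\top\psi|\le CK/\sqrt k\tag{S1.7}$$
with $P$-probability at least $1-6\alpha-o(1)$.

Put $\hat\mu=\lambda\bar Y^\top f=\lambda t^\top z_{I_1}/\sqrt{sn}$. Since $z_{I_1}\mid t\sim N(\lambda t,I)$, we have $\hat\mu=\mu\{1+O_p(s^{-1/2})\}$. Also $\|f\|^2\to1/2$ in probability. Thus the event
$$\mathcal E=\{\|t\|_0\le s,\ \|f\|\le1,\ |\hat\mu|\le2\mu\}$$
has probability tending to one.

Let $Q$ be the law of $(t,\mathcal D)$ obtained by setting $\phi=0$. Given $(t,\mathbf X_{I_1},Y)$ in $\mathcal E$, the chi-square divergence of the law of $\mathbf X_{I_2}$ under $P$ from its law under $Q$ is
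$$\left[1+q_2^2\{\cosh(\lambda^2\|f\|^2)-1\}\right]^{|I_2|}-1\le\exp(Ck^2p^{c_0-1})-1=o(1).$$
The same calculation with $q_1$ shows that the law of $\mathcal D$ under $Q$ is within $o(1)$ of $\mathbb P_I$. Consequently, (S1.6) and (S1.7) hold together with $Q$-probability at least $1-18\alpha-o(1)=0.1-o(1)$.

We obtain a contradiction by showing that, under $Q$ and on the event $\|y\|\le CK\sqrt p$,
$$p^{-1}y^\top\psi=\mu\,p^{-1}\sum_jy_jG_{\mu,1}(z_j)+o_p(\mu).\tag{S1.8}$$

*Step 3: expansion of $\psi$.* Condition on $Y$. Let $W$, $U$ and $f_\perp$ be the coordinates of $\mathbf X_{I_1}$, $\mathbf X_{I_2}$ and $f$ in an orthonormal basis of the orthogonal complement of $Y$. Under $Q$, the matrices $W$ and $U$ are standard Gaussian and independent of each other and of $(t,z)$. Moreover, $f_\perp=Wt/\sqrt{sn}$. For $j\in I_2$, put
$$\zeta_j=\lambda U_j^\top f_\perp,\qquad d_j=e^{-\mu^2/2}\cosh(\mu z_j),$$
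$$\chi_j=\psi_j^0-e^{-\hat\mu^2/2}\{\sinh(\hat\mu z_j)+\cosh(\hat\mu z_j)\zeta_j\}.$$
Define the remainder $e_j$ by
$$\psi_j=\mu G_{\mu,1}(z_j)+d_j\zeta_j+\chi_j+e_j.$$

The remainder has two parts. The part $\psi_j-\psi_j^0$ has root mean square $O_p(q_2p^{Cc_0})=O_p(k^{-1/2})$ over $j$. The other part comes from replacing $\hat\mu$ by $\mu$. With probability tending to one, the mean value theorem bounds it by
$$C|\hat\mu-\mu|\,(1+|z_j|+\mu|\zeta_j|\log p),$$
whose root mean square is $O_p(\mu/\sqrt s)$. Hence $p^{-1}y^\top e=O_p(K/\sqrt k+K\mu/\sqrt s)=o_p(\mu)$.

*Step 4: the linear term.* Under $Q$, the $t_l$ are independent given $\mathcal D$, and the conditional law of $t_l$ depends only on $z_l$. The probability $\pi_l=Q(t_l\ne0\mid\mathcal D)$ is at most $2q_1\cosh(\lambda z_l)$. It follows that
$$E\sum_l\pi_l=s/2,\qquad E\sum_l\pi_l^2\le Cs^2p^{Cc_0-1},\qquad\max_l\pi_l=O_p(sp^{C\sqrt{c_0}-1}).\tag{S1.9}$$
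Let $\bar t=E(t\mid\mathcal D)$, so that $|\bar t_l|\le\pi_l$. Since $W$ is independent of $z$, (F1) and (S1.9) give
$$\|E(f_\perp f_\perp^\top\mid\mathcal D)\|\le\frac{\|W\bar t\|^2+\|W\operatorname{diag}(\pi)^{1/2}\|^2}{sn}=O_p\left(\frac1n+sp^{C\sqrt{c_0}-1}\right).$$
For small $c_0$ this is $O_p(1/(k\lambda^2))$, because $k\lambda^2\le n$ and $sk\le p^{1-2\delta}$.

Now $p^{-1}\sum_jy_jd_j\zeta_j=\lambda x^\top f_\perp$, where $x=p^{-1}\sum_jy_jd_jU_j$. The vector $x$ is a function of the data, and $\|x\|=O_p(K)$. The linear term is therefore $O_p(K/\sqrt k)=o_p(\mu)$.

*Step 5: the nonlinear term.* Let $\Xi=|I_2|^{-1}E(\chi\chi^\top1_{\mathcal E}\mid\mathcal D)$. Let $t'$ be a conditionally independent copy of $t$ given $\mathcal D$, and mark the corresponding quantities with primes. Then
$$E\|\Xi\|_F^2=E\left[(\chi^\top\chi'/|I_2|)^2\,1_{\mathcal E\cap\mathcal E'}\right].$$
Given $(t,t',\mathbf X_{I_1},Y)$, the pairs $(\chi_j,\chi_j')$ are i.i.d. On $\mathcal E\cap\mathcal E'$, their fourth moments are at most $Cp^{Cc_0}$. With $\varrho=f_\perp^\top f_\perp'$, the Gaussian moment generating function shows that the conditional mean of $\chi_j\chi_j'$ is
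$$\sinh(\hat\mu\hat\mu')\{\cosh(\lambda^2\varrho)-1\}+\cosh(\hat\mu\hat\mu')\{\sinh(\lambda^2\varrho)-\lambda^2\varrho\}.$$
On $\mathcal E\cap\mathcal E'$, its square is at most $Cp^{Cc_0}(\mu^4\varrho^4+\varrho^6)$.

The pair $(t,t')$ is independent of $W$. Given an $s$-sparse pair, $n\varrho$ is a sum of $n-1$ independent products of two normal variables with variances at most one and covariance $t^\top t'/s$. Hence, for $i=2,3$,
$$E\varrho^{2i}1_{\mathcal E\cap\mathcal E'}\le Cn^{-i}+CE(t^\top t'/s)^2.$$
The number of common nonzero coordinates of $t$ and $t'$ is binomial with mean $E\sum_l\pi_l^2=o(1)$. By (S1.9), $E(t^\top t'/s)^2\le Cp^{Cc_0-1}$. Combining these bounds gives
$$E\|\Xi\|_F^2\le Cp^{Cc_0}\left(\mu^4n^{-2}+n^{-3}+p^{-1}\right)\le Ck^{-2}.$$
The last inequality holds for small $c_0$, since $\mu^4\le n^{-\delta}$, $k\le n$, $k^2\le p^{1-2\delta}$ and $p\le n^{1/\delta}$. Thus
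$$E\left[(p^{-1}y^\top\chi)^21_{\mathcal E}\mid\mathcal D\right]\le\|\Xi\|\,\|y\|^2/p=O_p(K^2/k).$$
The nonlinear term is also $o_p(\mu)$, which proves (S1.8). $\square$

For Theorem 5, let $\Omega^{-1}=Z^\top Z/(\ell p)$, where $Z$ is standard Gaussian of size $\ell p\times p$. Choose the fixed integer $\ell\ge2$ so large that the eigenvalues of $\Omega$ lie in $[M^{-1/2},M^{1/2}]$ with probability tending to one. By (F1), each fixed moment of $\|\Omega\|$ is bounded for large $p$. Given $\Omega$, draw $\mathcal D$ from $\mathbb P_\Omega$, and put $S=\mathbf X^\top\mathbf X/p$.

**Lemma 5.** *For every fixed polynomial $h$, there are deterministic polynomials $h^*=h_n^*$, of bounded degree and with bounded coefficients, such that*
$$\operatorname{tr}\left[B\{h^*(\Omega)-h(S)\}\right]=O_p(p^{-1/2})$$
*for every matrix $B=B(\mathcal D)$ of nuclear norm at most one. Moreover, $\operatorname{tr}\Omega/p=\ell/(\ell-1)+O_p(1/p)$.*

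*Proof of Lemma 5.* The posterior density of $\Theta=\Omega^{-1}$ is proportional to
$$(\det\Theta)^{\kappa/2}e^{-\operatorname{tr}(\Psi\Theta)/2},\qquad\kappa=(\ell-1)p+n-1,\qquad\Psi=p(\ell I+S).$$
In a symmetric direction $H$, its negative logarithm has second derivative $\frac\kappa2\|\Omega^{1/2}H\Omega^{1/2}\|_F^2$. Also $\partial_H\Omega^j=-\sum_{i=1}^j\Omega^iH\Omega^{j+1-i}$. By (F2),
$$\operatorname{Var}\{\operatorname{tr}(B\Omega^j)\mid\mathcal D\}\le2j^2\kappa^{-1}\|B\|_F^2\,E(\|\Omega\|^{2j}\mid\mathcal D).\tag{S1.10}$$
The same bound holds under the prior, which is the case $n=0$. Taking $B=I/p$ shows that $\operatorname{tr}\Omega^i/p$ has variance $O(p^{-2})$. Denote its mean by $m_i$. Since $m_1=\ell p/(\ell p-p-1)$, the last claim of the lemma follows.

Integrate the entry $(\Omega^j)_{bc}$ by parts against the posterior, in the direction $H=e_ae_b^\top+e_be_a^\top$, where $e_a,e_b$ are coordinate vectors. There is no boundary term once $\kappa>2j+2$. Summing over $b$ gives the following case of the identity of Haff (1979):
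$$\Psi E(\Omega^j\mid\mathcal D)=E\Big\{(\kappa-j)\Omega^{j+1}-\sum_{i=1}^j\operatorname{tr}(\Omega^i)\,\Omega^{j+1-i}\ \Big|\ \mathcal D\Big\}.$$
Define a linear map $\mathcal T$ on polynomials by
$$\mathcal Tx^j=\frac{\kappa-j}{p}x^{j+1}-\ell x^j-\sum_{i=1}^jm_ix^{j+1-i}.$$
By the Cauchy–Schwarz inequality, $S\,E(\Omega^j\mid\mathcal D)$ and $E\{(\mathcal Tx^j)(\Omega)\mid\mathcal D\}$ differ by a matrix whose operator norm has expectation $O(1/p)$. Since $\|S\|=O_p(1)$, induction gives
$$\|E\{(\mathcal T^j1)(\Omega)\mid\mathcal D\}-S^j\|=O_p(1/p)$$
for each fixed $j$. Take $h^*=h(\mathcal T)1$ and apply (S1.10). $\square$

*Proof of Theorem 5.* Suppose (4.1) holds, and apply (2.3) to an independent contrast $a\sim N(0,I_p)$. If $\|\check b\|>4K\sqrt p$, then $|a^\top\check b|>K\|a\|$ has conditional probability at least $1/2$ for large $p$. Hence $\|\check b\|\le4K\sqrt p$ with probability at least $1-2\alpha-o(1)$ under the Wishart prior.

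Given $\Omega$ and a unit vector $x\in\mathbb R^n$, the variable $\|\mathbf X^\top x\|^2$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\Omega$. Bernstein's inequality, a net of size $9^n$ and Lemma 5 give
$$\Big\|\frac{\mathbf X\mathbf X^\top}{p}-\frac{\ell}{\ell-1}I\Big\|=O_p\big(\sqrt{n/p}\big).$$
Take $h(x)=\{1-(\ell-1)x/\ell\}^d$ with a fixed integer $d\ge1/\delta$. Then $\operatorname{tr}h(S)/p=1+o_p(1)$, and
$$\|h(S)z\|=\|\mathbf X^\top h(\mathbf X\mathbf X^\top/p)\bar Y\|=O_p\big(\sqrt p\,(n/p)^{d/2}\big)=O_p\big(\sqrt{p/n}\big).$$
Apply Lemma 5 with $B=I/p$, and then with $B$ proportional to $\check bz^\top$. On the event $\|\check b\|\le4K\sqrt p$, we obtain
$$p^{-1}\operatorname{tr}h^*(\Omega)=1+o_p(1),\qquad p^{-1}z^\top h^*(\Omega)\check b=O_p(K/\sqrt n+K/\sqrt p)=o_p(1).$$

Now apply Proposition 1 conditionally on $\Omega$, with $\mu=0$, $A=h^*(\Omega)/C$ and $y=A\check b$. With probability at least $1-8\alpha-o(1)$, we have $\|\check b\|\le4K\sqrt p$ and the two quantities in the last display differ by at most $1/2$. This is a contradiction. $\square$

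### S1.4 Technical details in Section 2

*Proof of Theorem 1.* Theorem 3 and Chebyshev's inequality give $r(s,k)\le C\sqrt{s/(n\log s)}$ for every $k$. Theorem 2 gives the other upper bound when $k\le n/\log p$. For larger $k$, the second term of the minimum is the smaller one.

For the lower bound we use Theorem 1 of Cai and Guo (2017). Suppose $s\le c\min(p^\gamma,n/\log p)$ with $\gamma<1/2$. That theorem states that every 95% confidence interval for $\beta_1$ over $\mathcal P(s)$ has maximal expected length at least a constant multiple of $n^{-1/2}+s\log p/n$. Applied to $\check\beta_1\pm r$, it shows that (2.3) with $r=K/\sqrt n$ forces
$$K\ge c\,(1+s\log p/\sqrt n).\tag{S1.11}$$

Suppose the lower bound of Theorem 1 fails. Along some sequence there are then estimators satisfying (2.3) with
$$K=o\left(1+\min\left\{\sqrt{s(k+s)/n}\,\log p,\ \sqrt{s/\log s}\right\}\right).$$
By (S1.11), the minimum diverges and $k/s\to\infty$. After replacing $K$ by $\max(K,1)$, condition (4.1) holds and $K=o(\sqrt{sk/n}\log p)$.

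If $k=p$ along a subsequence, this contradicts Theorem 5. Otherwise, replace $k$ by $\min(k,\lfloor n/\log^2p\rfloor)$. Both conditions persist, because $s\le n^{1-\delta}$ and $K=o(\sqrt s)$. By Assumption 2 the new $k$ is at most $p^{1/2-\delta}$, which contradicts Theorem 4. $\square$

*Proof of Corollary 1.* Since $s\to\infty$ and $s\le n^{1-\delta}$, the term $\sqrt{s/(n\log s)}$ is of larger order than the rate in (2.2). By Theorem 1, that rate is attained if and only if $sk\log^2p=O(n+s^2\log^2p)$. $\square$

## References

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli*, **28**, 713–743.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, **31**, 1033–1053.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, **37**, 1705–1732.

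Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, **22**, 366–389.

Cai, T., Cai, T. T. and Guo, Z. (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. *Journal of the Royal Statistical Society, Series B*, **83**, 669–719.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, **45**, 615–646.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, **39**, 1012–1041.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis*, **9**, 531–544.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, **53**, 217–288.

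Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Annals of Statistics*, **46**, 2336–2359.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, **15**, 2869–2909.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *Annals of Statistics*, **46**, 2593–2622.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, **31**.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

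Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electronic Journal of Statistics*, **10**, 1829–1873.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, **11**, 2241–2259.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, **42**, 1166–1202.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.

Yi, S. and Zhang, X. (2022). Projection-based inference for high-dimensional linear models. *Statistica Sinica*, **32**, 915–937.

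Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, **76**, 217–242.
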